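\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\uu{\mathbf{u}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cO{\mathcal{O}}
\def\tO{\widetilde{\mathcal{O}}}
\def\Solve{\mathrm{Solve}}

\begin{document}

\title[Cyclic reduction for general separable systems]{A stable cyclic reduction algorithm for nonsymmetric and indefinite separable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{extended cyclic reduction algorithm, error analysis, Sylvester equation, banded matrix, complex symmetric matrix, random perturbation}
\subjclass[2020]{Primary 65F05, 65F45, 65G50, 65N22}

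\begin{abstract}
The extended cyclic reduction algorithm solves separable block-tridiagonal systems in nearly linear time, but the available error bounds assume definiteness or diagonal dominance. This paper gives a randomized variant for all nonsingular separable systems whose one-dimensional factors are complex matrices of bounded bandwidth. These include Sylvester and generalized Sylvester equations with banded coefficients and arbitrary right-hand sides. No symmetry, normality, definiteness or arrangement of the spectra is assumed. Let $N$ be the number of unknowns, $d$ the fixed dimension, and $\kappa$ the condition number relative to the factors. If the number of working digits is at least a sufficiently large constant multiple of $\log(2N\kappa)$, then with high probability the algorithm is backward stable and uses $\cO(N\log^{d-1}N)$ floating-point operations. Its bit complexity, preprocessing included, is nearly linear in $N$ and in the number of digits. The main idea is to couple each factor with its transpose. A small random diagonal perturbation then regularizes all the eigenproblems of the algorithm and keeps the matrices banded.
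\end{abstract}

\maketitle

\section{Introduction}

Separable partial differential equations on boxes lead to linear systems whose matrix is a sum of Kronecker products of banded matrices. In two dimensions these are Sylvester equations. When the right-hand side has no structure, three direct techniques reach a cost close to the number of unknowns:
\begin{itemize}
\item Fast transforms, which need a well-conditioned eigenvector matrix that can be applied quickly.
\item Alternating direction and low-rank updating methods, which need spectra lying in separated regions.
\item Cyclic reduction, which needs only the band structure, provided that the subproblems it creates are well behaved.
\end{itemize}
Cyclic reduction was first used for the Poisson equation \cite{Hockney,BGN}. Swarztrauber's extended cyclic reduction (ECR) algorithm \cite{Swarztrauber} treats $\mathcal R\otimes I+I\otimes B$ with tridiagonal $\mathcal R$ and $B$. Partial fraction and partial solution variants were developed in \cite{Vassilevski,Kuznetsov,Sweet,RT1}, and the count $\cO(N\log^{d-1}N)$ in dimension $d$ is given in \cite{RT2}. These methods have been applied to Legendre--Galerkin systems \cite{Shen95} and to the Helmholtz equation with absorbing layers \cite{HRT}.

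The theory covers a much smaller class than the algorithm does. Diao, Hu and Ma \cite{DHM} identified the matrix polynomials of the ECR algorithm with the eigenpolynomials of principal submatrices of $\mathcal R$, up to signs. For symmetric positive definite $\mathcal R$ and $B$, with $\mathcal R$ irreducible, they showed that the zeros are real and simple and bounded the forward errors of the basic steps. The stability results of \cite{RT1} also concern restricted classes of matrices. Among the other fast solvers, that of Fortunato and Townsend \cite{FT} needs normal matrices with spectra in disjoint intervals, and that of Massei and Robol \cite{MR} needs positive definite coefficients.

The identification in \cite{DHM} also shows what goes wrong in general. A principal subsystem of a well-conditioned indefinite system may be singular. A nonsymmetric tridiagonal matrix may have exponentially ill-conditioned eigenvectors, and no small banded perturbation need repair this (Remark \ref{rem:jordan}). To our knowledge, the best finite precision bounds for general banded Sylvester equations of order $n$ are those of the dense methods. These are $\cO(n^3)$ \cite{BS,GLAM}, and about $n^\omega$ with fast matrix multiplication \cite{DDH,BGKS}, for $N=n^2$ unknowns.

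The aim of this paper is to obtain a nearly linear cost for all such systems. Fix $d\ge2$ and $w\ge1$, and consider
\begin{align}\label{system}
\cA x=y,\qquad \cA=\sum_{j=1}^d M_1\otimes\cdots\otimes M_{j-1}\otimes A_j\otimes M_{j+1}\otimes\cdots\otimes M_d,
\end{align}
where $A_j,M_j\in\CC^{n_j\times n_j}$ and $N=n_1\cdots n_d\ge2$. For $d=2$ this is an arbitrary sum of two Kronecker products. Let $\uu=2^{-P}$ be the unit roundoff. Two assumptions are made:
\begin{enumerate}[(1)]
\item The matrices $A_j$ and $M_j$ have half-bandwidth at most $w$ and are scaled so that $\|A_j\|,\|M_j\|\le1$.
\item The matrix $\cA$ is nonsingular, and $\kappa:=\max(1,\|\cA^{-1}\|)$ satisfies $CN\kappa\le\uu^{-c}$, where $C$ and $c$ are positive constants depending only on $d$ and $w$.
\end{enumerate}
The second assumption asks for $\cO(\log(N\kappa))$ digits. The matrices $A_j$ and $M_j$ may be singular or defective, and their spectra may interlace in the complex plane.

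The paper makes three contributions:
\begin{enumerate}[(i)]
\item Under (1) and (2), a randomized cyclic reduction algorithm computes $\widehat x$ with
\[
\|y-\cA\widehat x\|\le C\uu\|\widehat x\|
\]
in $\cO(N\log^{d-1}N)$ floating-point operations, after a preprocessing phase of $\tO(NP)$ bit operations. It succeeds with probability at least $1-\uu^c$ (Theorem \ref{thm:main}). Here $\tO$ hides powers of $\log N$ and $\log P$.
\item A random \emph{diagonal} perturbation of a complex symmetric pencil, whose second matrix is nonsingular, is shown to give polynomial bounds for the eigenvalue gaps and eigenvectors in any disc of polynomial radius (Theorem \ref{thm:reg}).
\item Every nonsingular system \eqref{system} is embedded in a complex symmetric system of the same form and of order $2^dN$. The half-bandwidth becomes at most $2w+1$, and the norm of the inverse grows by a factor of at most $\sqrt N$ (Lemma \ref{lem:double}).
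\end{enumerate}

The combination of (ii) and (iii) is the key step. It gives, with high probability and for arbitrary banded factors, a quantitative substitute for the real and simple zeros of \cite{DHM}. Regularization of eigenvectors by random perturbations was proposed by Davies \cite{Davies} and proved for dense Gaussian noise in \cite{BKMS,BGKS}. The sparse noise of \cite{SSZ} sits in random positions and destroys the band. Our proof of (ii) adapts the averaging and fractional moment methods for random Schr\"odinger operators \cite{Wegner,AM,Minami}. Coupling a matrix with its transpose has precedents in quasidefinite systems \cite{Vanderbei} and in the study of the non-Hermitian skin effect \cite{OKSS}.

Section 2 recalls cyclic reduction and writes it as a factorization. Section 3 describes the new algorithm and proves (ii) and (iii). Section 4 contains the error analysis, the main theorem and some applications. The computation of the zeros is treated in Appendix A.

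\section{Cyclic reduction}

This section recalls the partial solution form of cyclic reduction \cite{Vassilevski,Kuznetsov,RT1}. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\top$ denotes transposition without conjugation, and \emph{symmetric} means $K^\top=K$.

Let $\cK$ be a symmetric block-tridiagonal matrix with block indices $1,\ldots,\ell$. Starting from $[1,\ell]$, remove the midpoint $i=\lfloor(a+b)/2\rfloor$ of each interval $[a,b]$ and continue with the nonempty remaining parts, which are called its children. Every index $i$ is then the midpoint of exactly one interval $J_i=[a_i,b_i]$. For $\ell=2^k-1$ these are the index sets of the principal submatrices in \cite{DHM}. Put
\[
\partial J_i=\{a_i-1,b_i+1\}\cap[1,\ell].
\]
By construction, $k\in J_i$ if and only if $J_k\subseteq J_i$, and $k\in\partial J_i$ implies $J_k\supsetneq J_i$. A child is at most half as long as its parent, so
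\begin{align}\label{tree}
\sum_i|J_i|\le\ell\log_2(2\ell),\qquad \sum_i|J_i|^2\le2\ell^2.
\end{align}

Write $\cK[J]$ for the principal submatrix on $J$. Suppose that $\cG_i=\cK[J_i]^{-1}$ exists for all $i$, and label its blocks by the original indices. Define $\Delta=\mathrm{diag}(\Delta_i)$ and $L$ by
\begin{align}\label{defL}
\Delta_i=(\cG_i)_{ii},\quad L_{ii}=I,\quad L_{a_i-1,i}=\cK_{a_i-1,a_i}(\cG_i)_{a_ii},\quad L_{b_i+1,i}=\cK_{b_i+1,b_i}(\cG_i)_{b_ii}.
\end{align}
Blocks with an index outside $[1,\ell]$ are omitted, and all other blocks of $L$ vanish. When the indices are ordered by increasing $|J_i|$, the matrix $L$ is unit lower triangular.

\begin{lemma}\label{lem:fact}
It holds that $\cK^{-1}=L^{-\top}\Delta L^{-1}$. If $\Gamma\ge1$ bounds $\|\cK\|$ and all $\|\cG_i\|$, then $\|L^{-1}\|\le2\sqrt\ell\,\Gamma^2$.
\end{lemma}

\begin{proof}
Let the $i$th block column $W_i$ of $W$ be the $i$th block column of $\cG_i$, extended by zero. Then $\cK W=L$. The $k$th block column of $L$ is supported on $\{k\}\cup\partial J_k$. Hence
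\begin{align}\label{support}
\text{the $k$th block column of $L$ vanishes on $J_i$ unless $k\in J_i$.}
\end{align}
It follows that $(W^\top L)_{ik}=0$ unless $k\in J_i$. Since $W^\top L=W^\top\cK W$ is symmetric, this block also vanishes unless $i\in J_k$. Thus $W^\top L$ is block diagonal, and its $i$th block is $\Delta_i$. Therefore $W=L^{-\top}\Delta$ and $\cK^{-1}=WL^{-1}=L^{-\top}\Delta L^{-1}$.

Now let $y=Lp$. Fix $i$, and put $J=J_i\setminus\{i\}$ and $h=\sum_{k\in J}W_kp_k$. The vector $h$ is supported on $J$. Applying \eqref{support} to the children of $J_i$ and to $J_i$ itself gives
\[
y_J=\cK[J]h_J,\qquad y_i=p_i+\cK_{iJ}h_J .
\]
The matrix $\cK[J]$ is the direct sum of the submatrices of the children. Hence $\|p_i\|\le(1+\Gamma^2)\|y\|$, which proves the bound.
\end{proof}

The blocks in \eqref{defL} are dense, and separability is what makes them cheap to apply. Let
\[
\cK=S\otimes\cT+T\otimes\cH,
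\]
where all four matrices are symmetric and $S,T$ are block tridiagonal. Suppose that $T[J_i]$ is nonsingular and that the eigenpolynomial $\det(S[J_i]-\lambda T[J_i])$ has simple zeros. Let $V=(v_\lambda)$ be a matrix of eigenvectors. By symmetry $V^\top T[J_i]V$ is diagonal, and it is nonsingular. The eigenvectors can therefore be normalized so that
\begin{align}\label{normal}
V^\top T[J_i]V=I,\qquad V^\top S[J_i]V=\mathrm{diag}(\lambda).
\end{align}
This normalization is used throughout. Whenever the inverses on the right exist, it gives
\begin{align}\label{pf}
\cG_i=\sum_\lambda Z_\lambda\otimes(\cH+\lambda\cT)^{-1},\qquad Z_\lambda=v_\lambda v_\lambda^\top .
\end{align}
So one block of $\cG_i$ is applied to a vector by $\cO(|J_i|)$ shifted solves, if the blocks of $S$ and $T$ have bounded order. The formula is numerically useful only if the residues $Z_\lambda$ and the shifted inverses are of moderate size.

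\begin{remark}\label{rem:jordan}
For nonsymmetric matrices, a banded perturbation cannot always make the eigenvectors well conditioned. The diagonal case is noted in \cite{EKN}. Let $U$ be the nilpotent upper Jordan block of order $n$, and let $E$ have half-bandwidth $w$ and $\|E\|\le\frac14$. For $|z|\le\frac14$ put $F=E-zI$ and $x=(I+U^\top F)^{-1}e_1$. Then $\|x\|\ge\frac23$ and $(U+F)x=e_ne_n^\top Fx$. In the Neumann series for $e_n^\top Fx$, the $k$th term has modulus at most $2^{-k-1}$ and vanishes unless $(k+1)(w+1)\ge n$. Hence
\[
\sigma_{\min}(U+E-zI)\le3\cdot2^{-n/(w+1)}.
\]
By comparison of areas, some such $z$ is at distance at least $1/(5\sqrt n)$ from all eigenvalues of $U+E$. Every eigenvector matrix of $U+E$ thus has condition number at least $2^{n/(w+1)}/(15\sqrt n)$.
\end{remark}

\section{The doubled cyclic reduction algorithm}

Order the directions in \eqref{system} so that $n_d$ is the largest size. With $e_1,e_2$ the unit vectors of $\CC^2$, define the \emph{double} of a matrix $A$ by
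\[
\widetilde A=A\otimes e_1e_2^\top+A^\top\otimes e_2e_1^\top .
\]
It is a symmetric permutation of $\left[\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right]$, and it has the same norm as $A$. If $A$ has half-bandwidth $w$, then $\widetilde A$ has half-bandwidth at most $\beta=2w+1$. The plain transpose is essential here. It makes $\widetilde A+z\widetilde M$ the double of $A+zM$ for every complex $z$, so the Kronecker structure survives.

Let $\delta\le\frac12$ be a power of two, to be fixed in Section 4.3, and put
\begin{align}\label{ST}
S_j=\widetilde A_j+D_j,\qquad T_j=\widetilde M_j+D_j' .
\end{align}
Here $D_j$ and $D_j'$ are diagonal, and the real and imaginary parts of all their diagonal entries are independent and uniform in $[-\delta,\delta]$. Then $\|S_j\|,\|T_j\|\le2$. Define
\[
\cS_d=S_d,\quad \cT_d=T_d,\quad \cS_j=S_j\otimes\cT_{j+1}+T_j\otimes\cS_{j+1},\quad \cT_j=T_j\otimes\cT_{j+1}.
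\]
The matrices $\cH_j(z)=\cS_j+z\cT_j$ have order $N_j=\prod_{k\ge j}2n_k$, and for $j<d$ they satisfy
\begin{align}\label{rec}
\cH_j(z)=S_j\otimes\cT_{j+1}+T_j\otimes\cH_{j+1}(z).
\end{align}
Let $\widetilde\cA$ be the matrix \eqref{system} built from $\widetilde A_j$ and $\widetilde M_j$. Then $\cS_1$ is a small perturbation of $\widetilde\cA$. Finally, let $E_k=\bigotimes_{j}(I_{n_j}\otimes e_k)$ for $k=1,2$.

\subsection{Description and implementation of the algorithm}

Split the indices of $S_j$ and $T_j$ into consecutive groups of $\beta$, the last group possibly being shorter. Both matrices are then block tridiagonal, and Section 2 applies to $\cK=\cH_j(z)$. By \eqref{pf} and \eqref{rec},
\begin{align}\label{pf2}
\cG_i=\sum_{\lambda\in\Lambda_{j,i}}Z_\lambda\otimes\cH_{j+1}(z+\lambda)^{-1},
\end{align}
where $\Lambda_{j,i}$ is the set of zeros of $\det(S_j[J_i]-\lambda T_j[J_i])$.

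A procedure $\Solve_j(z,y)$ for the system $\cH_j(z)x=y$ is defined recursively. For $j=d$ it is the banded Householder QR method. For $j<d$ it consists of phases (1) and (2) below. The complete algorithm has four phases:
\begin{enumerate}
\item[(0)] Preprocessing phase. Draw the leading $\cO(P)$ digits of the entries of $D_j$ and $D_j'$. For all $j<d$, all $i$ and all $\lambda\in\Lambda_{j,i}$, compute and store approximations of $\lambda$ and of the blocks $(Z_\lambda)_{ki}=(Z_\lambda)_{ik}^\top$ with $k\in\{a_i,i,b_i\}$.
\item[(1)] Reduction phase. Set $p=y$. For each $i$, in order of increasing $|J_i|$, update
\[
p_k\leftarrow p_k-L_{ki}p_i,\qquad k\in\partial J_i .
\]
\item[(2)] Back-substitution phase. For each $i$, in order of decreasing $|J_i|$, compute
\[
x_i=\Delta_ip_i-\sum_{k\in\partial J_i}L_{ki}^\top x_k .
\]
\item[(3)] Refinement phase. Put $\Phi(r)=E_2^\top\Solve_1(0,E_1r)$. Starting from $x^{(0)}=0$, perform a fixed number of steps
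\begin{align}\label{refine}
x^{(t+1)}=x^{(t)}+\Phi(y-\cA x^{(t)}).
\end{align}
\end{enumerate}
The blocks of $L$ and $\Delta$ are never formed. They are applied through \eqref{defL} and \eqref{pf2}, with calls of $\Solve_{j+1}$.

Let $F_j$ be the number of operations of $\Solve_j$, so that $F_d=\cO(n_d)$. The index $i$ requires $\cO(|J_i|)$ calls of $\Solve_{j+1}$ and $\cO(|J_i|N_{j+1})$ further operations. By \eqref{tree}, $F_j=\cO\big(n_j\log(4n_j)(F_{j+1}+N_{j+1})\big)$, and hence
\begin{align}\label{cost}
F_1=\cO\Big(N\prod_{j<d}\log(4n_j)\Big)=\cO(N\log^{d-1}N).
\end{align}

\subsection{Results on the doubled matrices}

The doubled system contains copies of $\cA$ in which only some of the directions are transposed. The first lemma shows that these copies are harmless.

\begin{lemma}\label{lem:double}
It holds that $\widetilde\cA E_2=E_1\cA$. If $\cA$ is nonsingular, then so is $\widetilde\cA$, and
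\[
\|\widetilde\cA^{-1}\|\le\sqrt N\,\|\cA^{-1}\|.
\]
\end{lemma}

\begin{proof}
The identity follows from $\widetilde A(I\otimes e_2)=(I\otimes e_1)A$.

For $\tau\subseteq\{1,\ldots,d\}$, let $X\mapsto X^\tau$ be the linear map that transposes the factors with index in $\tau$ of every Kronecker product. It permutes the entries of $X$, so it preserves the Frobenius norm. Expanding the doubles shows that, after permutations of rows and columns, $\widetilde\cA$ is the direct sum of the $2^d$ matrices $\cA^\tau$. It suffices to prove that
\begin{align}\label{pt}
\cA^\tau(\cA^{-1})^\tau=I,
\end{align}
since then $\|(\cA^\tau)^{-1}\|\le\|\cA^{-1}\|_F\le\sqrt N\|\cA^{-1}\|$.

By continuity we may assume that all $M_j$ are nonsingular. Then $\cA=(\bigotimes_jM_j)\,\mathcal C$, where $\mathcal C$ is the Kronecker sum of the matrices $M_j^{-1}A_j$. Choose a polynomial $f$ with $f(\mathcal C)=\mathcal C^{-1}$, and expand $f(z_1+\cdots+z_d)=\sum_k\gamma_kz_1^{k_1}\cdots z_d^{k_d}$. This gives
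\begin{align}\label{expand}
\cA^{-1}=\sum_k\gamma_k\bigotimes_{j=1}^d(M_j^{-1}A_j)^{k_j}M_j^{-1}.
\end{align}
The matrix $M_j^{-\top}A_j^\top=(A_jM_j^{-1})^\top$ is similar to $M_j^{-1}A_j$. So the Kronecker sum associated with $\cA^\tau$ is similar to $\mathcal C$, and it is inverted by the same $f$. Hence $(\cA^\tau)^{-1}$ is given by \eqref{expand} with $A_j$ and $M_j$ transposed for $j\in\tau$. Since
\[
\big((M^{-1}A)^kM^{-1}\big)^\top=(M^{-\top}A^\top)^kM^{-\top},
\]
this matrix equals $(\cA^{-1})^\tau$, which proves \eqref{pt}.
\end{proof}

In the rest of this subsection $D=\mathrm{diag}(t_1,\ldots,t_n)$, where the $t_k$ are independent complex random variables with densities at most $1/(\pi\delta^2)$. The entries in \eqref{ST} have this property. Singular values are numbered in decreasing order.

\begin{lemma}\label{lem:moment}
Let $H_0\in\CC^{n\times n}$ be symmetric. Then $G=(H_0+D)^{-1}$ exists almost surely, and
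\begin{align}
\EE\|G\|^{3/2}&\le8n^2\delta^{-3/2},\label{m1}\\
\EE\big(\sigma_1(G)\sigma_2(G)\big)^{3/2}&\le91n^6\delta^{-3}\qquad(n\ge2).\label{m2}
\end{align}
\end{lemma}

\begin{proof}
Every principal minor of $H_0+D$ is a nonzero polynomial in the $t_k$, so almost surely none vanishes. Let $G^{(k)}$ be the inverse of $H_0+D$ with row and column $k$ deleted, padded with zeros to order $n$. It does not depend on $t_k$.

By the Schur complement formula, $G_{kk}=1/(t_k-\alpha_k)$ with $\alpha_k$ independent of $t_k$. Since $\Pr(|t_k-\alpha|\le r)\le r^2/\delta^2$ for every fixed $\alpha$, the expectation over $t_k$ alone satisfies
\begin{align}\label{diag}
\EE_{t_k}|G_{kk}|^{3/2}\le\int_0^\infty\min(1,\delta^{-2}s^{-4/3})\,\mathrm ds=4\delta^{-3/2}.
\end{align}
The same bound holds for the expectation of each $|G^{(k)}_{ll}|^{3/2}$. Block elimination also gives
\begin{align}\label{rank1}
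G^{(k)}=G-Ge_ke_k^\top G/G_{kk}.
\end{align}
As $G$ is symmetric, the $(l,l)$ entry of \eqref{rank1} reads
\begin{align}\label{jacobi}
G_{kl}^2=G_{kk}\big(G_{ll}-G^{(k)}_{ll}\big).
\end{align}
Thus $|G_{kl}|^{3/2}\le|G_{kk}|^{3/4}\big(|G_{ll}|^{3/4}+|G^{(k)}_{ll}|^{3/4}\big)$. The Cauchy--Schwarz inequality and \eqref{diag} yield $\EE|G_{kl}|^{3/2}\le8\delta^{-3/2}$. Now \eqref{m1} follows from $\|G\|^{3/2}\le\sum_{k,l}|G_{kl}|^{3/2}$.

For \eqref{m2}, put $g=\max_k|G_{kk}|$ and $q=\max_k|G_{kk}|\,\|G^{(k)}\|$. By \eqref{jacobi}, $\sigma_1(G)^2\le n^2(g^2+q)$. If $g^2\le q$, then $\sigma_1\sigma_2\le\sigma_1^2\le2n^2q$. Otherwise $\sigma_1\le\sqrt2\,ng$. By \eqref{rank1}, $\sigma_2\le\|G^{(k)}\|$ for every $k$, and choosing $k$ with $|G_{kk}|=g$ gives $\sigma_1\sigma_2\le\sqrt2\,nq$. So $\sigma_1\sigma_2\le2n^2q$ in both cases. Integrate first over $t_k$, and then apply \eqref{m1} to $G^{(k)}$. This gives
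\[
\EE\,q^{3/2}\le n\cdot4\delta^{-3/2}\cdot8n^2\delta^{-3/2}.
\]
Since $32\cdot2^{3/2}<91$, the proof is complete.
\end{proof}

Identity \eqref{jacobi} is a form of the Desnanot--Jacobi identity. For the corner entries of a tridiagonal matrix it is \cite[Lemma 3.1]{DHM}. Without symmetry it controls only the product $G_{kl}G_{lk}$, and one of the two factors may be exponentially large.

\begin{theorem}\label{thm:reg}
Let $S_0,T\in\CC^{n\times n}$ be symmetric, with $T$ nonsingular and $\|T\|\le2$, and let $S=S_0+D$. Almost surely the zeros of $\det(S-\lambda T)$ are simple. For $0<r\le R$,
\begin{align}
\Pr\big(\text{two zeros in the disc $|\lambda|\le R$ are within distance $r$}\big)&\le6\cdot10^4\,n^6R^2r\,\delta^{-3},\label{gap}\\
\EE\sum_{|\lambda|\le R}\|v_\lambda\|^4&\le n^2R^2\delta^{-2},\label{vec}
\end{align}
where the eigenvectors are normalized by $v_\lambda^\top Tv_\lambda=1$.
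\end{theorem}

\begin{proof}
For \eqref{gap} we count zeros with multiplicity and use a net argument, as in \cite{BGKS,SSZ}. The disc has an $r$-net with at most $9R^2/r^2$ points. If the event occurs, two zeros lie within $2r$ of some point $z$ of the net. Put $G=(S-zT)^{-1}$. The eigenvalues of $GT$ are the numbers $1/(\lambda-z)$, so Weyl's product inequality gives $\sigma_1(GT)\sigma_2(GT)\ge(2r)^{-2}$. Hence $\sigma_1(G)\sigma_2(G)\ge(4r)^{-2}$. By \eqref{m2} and Markov's inequality, this has probability at most $91n^6(4r/\delta)^3$ for each $z$. Summing over the net proves \eqref{gap}. Letting $r\to0$ and then $R\to\infty$ shows that the zeros are almost surely simple.

For \eqref{vec}, fix $k$ and condition on all $t_l$ with $l\ne k$. The Schur complement formula and \eqref{normal} give
\[
\frac1{t_k-\phi(z)}=\big((S-zT)^{-1}\big)_{kk}=\sum_\lambda\frac{v_\lambda(k)^2}{\lambda-z},
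\]
where the rational function $\phi$ does not depend on $t_k$. It is not constant, because the right side tends to zero at infinity. Compare poles and residues. The zeros $\lambda$ with $v_\lambda(k)\ne0$ are exactly the solutions of $\phi(\lambda)=t_k$, and for them $v_\lambda(k)^2=1/\phi'(\lambda)$. The map $\phi$ has Jacobian $|\phi'|^2$, so the area formula yields
\[
\EE_{t_k}\sum_{|\lambda|\le R}|v_\lambda(k)|^4\le\frac1{\pi\delta^2}\int_\CC\ \sum_{|\lambda|\le R,\ \phi(\lambda)=t}\frac{\mathrm d^2t}{|\phi'(\lambda)|^2}=\frac{R^2}{\delta^2}.
\]
Now use $\|v_\lambda\|^4\le n\sum_k|v_\lambda(k)|^4$ and sum over $k$.
\end{proof}

\begin{remark}
Let $A$ be any matrix of order $n$ with $\|A\|\le1$. Take $S_0=\widetilde A$ and $T=\widetilde I$, with $D$ as in \eqref{ST}. Then $T^{-1}S$ is a symmetric permutation of $\left[\begin{smallmatrix}A&D'\\D''&A^\top\end{smallmatrix}\right]$, where $D'$ and $D''$ are diagonal. Since $V^{-1}=V^\top T$, the bound \eqref{vec} with $R=2$ gives
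\[
\EE\big(\|V\|\|V^{-1}\|\big)^2\le32n^3\delta^{-2}.
\]
This is the order obtained in \cite{BKMS} for a dense Gaussian perturbation of $A$ itself. In view of Remark \ref{rem:jordan}, it is the second copy that makes a banded perturbation sufficient.
\end{remark}

\section{Error analysis of the doubled cyclic reduction algorithm}

We use the standard model of binary floating-point arithmetic without overflow or underflow, in which each complex operation has relative error $\cO(\uu)$ \cite[Section 3.6]{Higham}. The entries of $A_j$, $M_j$ and $y$ are floating-point numbers. All constants depend only on $d$ and $w$. In Sections 4.1 and 4.2, assumption (1) of the introduction is in force, together with
\begin{align}\label{standing}
\delta^{-1}\ge\max(10^6,2^dN),\qquad \uu\le\delta^{C_0}.
\end{align}
We write $a\preceq b$ if $a\le\delta^{-C}b$ for a constant $C$. Constant factors and powers of $N$ are absorbed by this notation. It is used finitely many times, with exponents that do not depend on $C_0$. The integer $C_0$ is taken so large that every quantity shown to be $\preceq\uu$ is at most $\delta$.

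One standard result is needed \cite[Theorem 19.5]{Higham}. For a system $Hx=y$ of order $m$, the Householder QR method computes $\widehat x$ with
\begin{align}\label{qr}
(H+E)\widehat x=y+e,\qquad\|E\|\le Cm^3\uu\|H\|,\qquad\|e\|\le Cm^3\uu\|y\|,
\end{align}
provided that $Cm^3\uu\|H\|\|H^{-1}\|<1$. For bounded bandwidth it takes $\cO(m)$ operations.

\subsection{Zeros of the eigenpolynomials}

The exact shifts that occur in direction $j$ form the set $\Sigma_j$ given by
\[
\Sigma_1=\{0\},\qquad\Sigma_{j+1}=\Big\{z+\lambda:\ z\in\Sigma_j,\ \lambda\in\bigcup_i\Lambda_{j,i}\Big\}.
\]

\begin{theorem}\label{thm:good}
With probability at least $1-\delta$, the following statements hold for all $j<d$ and all $i$:
\begin{enumerate}[\rm(a)]
\item $\|T_j[J_i]^{-1}\|\le\delta^{-4}$, and hence $|\lambda|\le2\delta^{-4}$ for $\lambda\in\Lambda_{j,i}$.
\item The zeros in $\Lambda_{j,i}$ are simple and at distance at least $\delta^{20}$ from each other.
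\item $\|Z_\lambda\|=\|v_\lambda\|^2\le\delta^{-8}$ for $\lambda\in\Lambda_{j,i}$.
\item $\|\cH_d(z)^{-1}\|\le\delta^{-5}$ for $z\in\Sigma_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h=1/\delta$. By \eqref{standing}, all matrices involved have order at most $h$, there are at most $h$ pairs $(j,i)$, and $|\Sigma_d|\le\prod_j(2n_j)^2\le h^2$. Every principal submatrix of $S_j$ or $T_j$ is a fixed symmetric matrix plus a random diagonal.

By \eqref{m1}, statement (a) fails with probability at most $h\cdot8h^{7/2}h^{-6}=8h^{-3/2}$. Next condition on the $T_j$, and apply Theorem \ref{thm:reg} with $R=2h^4$ and $r=h^{-20}$. The probability that (a) holds and (b) fails is at most $2.4\cdot10^5h^{-2}$. The probability that (a) holds and (c) fails is at most $h\cdot4h^{12}h^{-16}=4h^{-3}$.

The set $\Sigma_d$ and the matrix $T_d$ are independent of $D_d$. Condition on them, and apply \eqref{m1} to $\cH_d(z)=(\widetilde A_d+zT_d)+D_d$. It follows that (d) fails with probability at most $h^2\cdot8h^{7/2}h^{-15/2}=8h^{-2}$. For $h\ge10^6$ the four bounds add up to less than $1/h$.
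\end{proof}

From now on (a)--(d) are assumed to hold. The proof of the next lemma is given in Appendix A.

\begin{lemma}\label{lem:pre}
The preprocessing phase can be carried out in $\tO(NP)$ bit operations, so that every stored number is a floating-point number with absolute error $\preceq\uu$.
\end{lemma}

\subsection{Forward error analysis of the reduction and back-substitution phases}

Each shift $\widehat z$ passed to $\Solve_j$ is a computed sum of $j-1$ stored zeros. By Lemma \ref{lem:pre} and (a), it satisfies $|\widehat z-z|\preceq\uu$ for the corresponding $z\in\Sigma_j$.

\begin{theorem}\label{thm:solve}
For every such pair $\widehat z,z$ and every floating-point vector $y$, the computed result $\widehat x$ of $\Solve_j(\widehat z,y)$ satisfies
\[
\|\widehat x-\cH_j(z)^{-1}y\|\preceq\uu\|y\|.
\]
\end{theorem}

\begin{proof}
By (a), $\|\cH_j(z)\|\preceq1$. We prove the assertion, together with $\|\cH_j(z)^{-1}\|\preceq1$, by downward induction on $j$. For $j=d$ both follow from (d) and \eqref{qr}, since the computed matrix differs from $\cH_d(z)$ by $\preceq\uu$.

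Let $j<d$ and $\cK=\cH_j(z)$. Formula \eqref{pf2}, statement (c) and the induction hypothesis give $\|\cG_i\|\preceq1$ for all $i$. One of the $\cG_i$ is $\cK^{-1}$. By Lemma \ref{lem:fact},
\begin{align}\label{bounds}
\|\cK^{-1}\|,\ \|\Delta\|,\ \|L\|,\ \|L^{-1}\|\preceq1 .
\end{align}

Consider the product of a block of $\cG_i$ with a vector $f$, evaluated by \eqref{pf2}. The vector consists of at most $\beta$ pieces of length $N_{j+1}$. By induction, each shifted solve with one of these pieces has a result of norm $\preceq\|f\|$ and an error $\preceq\uu\|f\|$. The results are combined with coefficients of size $\preceq1$, which are known with errors $\preceq\uu$. So the product has error $\preceq\uu\|f\|$. The same is true of a product with a sparse block $\cK_{k,k\pm1}$, whose entries are computed with errors $\preceq\uu$. Hence every product of $L_{ki}$, $L_{ki}^\top$ or $\Delta_i$ with a vector $f$ is computed with error $\preceq\uu\|f\|$.

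In the reduction phase, $p_i$ has its final value $\widehat p_i$ by the time it is used. Collecting the errors in each block row of the two phases therefore gives
\begin{align*}
L\widehat p&=y+e,&\|e\|&\preceq\uu(\|y\|+\|\widehat p\|),\\
L^\top\widehat x&=\Delta\widehat p+e',&\|e'\|&\preceq\uu(\|\widehat p\|+\|\widehat x\|).
\end{align*}
By \eqref{bounds} and the choice of $C_0$, the first line yields $\|\widehat p\|\le\|L^{-1}\|\|y\|+\delta(\|y\|+\|\widehat p\|)$. Thus $\|\widehat p\|\preceq\|y\|$. The second line yields $\|\widehat x\|\preceq\|y\|$ in the same way. Hence $\|e\|,\|e'\|\preceq\uu\|y\|$, and the assertion follows from
\[
\widehat x-\cK^{-1}y=\cK^{-1}e+L^{-\top}e'.\qedhere
\]
\end{proof}

The exponent in this bound grows from one direction to the next, but not with the number of reduction levels. This is why $\cO(\log(N\kappa))$ digits are enough.

\subsection{Error analysis of the complete algorithm}

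The parameters are now fixed as follows. Take $\delta=2^{-\lfloor P/C_0\rfloor}$, and perform $4C_0$ steps \eqref{refine}. All operations after the preprocessing phase use the unit roundoff $\uu=2^{-P}$.

\begin{theorem}\label{thm:main}
For fixed $d\ge2$ and $w\ge1$ there are constants $C,c>0$ with the following property. Let $A_j,M_j$ in \eqref{system} have half-bandwidth at most $w$ and norm at most one. Let $\cA$ be nonsingular, and suppose that $\kappa=\max(1,\|\cA^{-1}\|)$ satisfies $CN\kappa\le\uu^{-c}$. Then with probability at least $1-\uu^c$ both of the following hold:
\begin{enumerate}[\rm(i)]
\item The preprocessing phase, which does not depend on $y$, takes $\tO(NP)$ bit operations.
\item For every right-hand side $y$, the algorithm takes $\cO(N\log^{d-1}N)$ floating-point operations and returns $\widehat x$ with
\begin{align}\label{final}
\|y-\cA\widehat x\|\le C\uu\|\widehat x\|,\qquad\|\widehat x-x\|\le C\kappa\uu\|x\|.
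\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c=1/(8C_0)$. The constants $C_1,C_2,\ldots$ below do not depend on $C$, which is chosen last. The hypothesis and the definition of $\delta$ give
\begin{align}\label{param}
\delta\le2\uu^{8c}\le\uu^{7c}\le(CN\kappa)^{-7},\qquad\delta^{2C_0}\le\uu\le\delta^{C_0}.
\end{align}
So \eqref{standing} holds for large $C$, and the event of Theorem \ref{thm:good} has probability at least $1-\uu^c$. On this event the operation counts follow from Lemma \ref{lem:pre} and \eqref{cost}.

Replacing one factor at a time shows that $\|\cS_1-\widetilde\cA\|\le d^22^d\delta$. By Lemma \ref{lem:double} and \eqref{param}, it follows that $\|\cS_1^{-1}\|\le2\sqrt N\kappa$. The same lemma gives, for every vector $r$,
\[
\cS_1^{-1}E_1r-E_2\cA^{-1}r=\cS_1^{-1}(\widetilde\cA-\cS_1)E_2\cA^{-1}r .
\]
By Theorem \ref{thm:solve}, the error of $\Solve_1(0,E_1r)$ is at most $\delta\|r\|$. Since $E_2^\top E_2=I$ and $\|\cA\|\le d$, the computed value $\widehat\Phi(r)$ satisfies
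\begin{align}\label{contract}
\|r-\cA\widehat\Phi(r)\|\le C_1\sqrt N\kappa^2\delta\|r\|\le\tfrac12\delta^{1/2}\|r\|.
\end{align}

Let $x^{(t)}$ be the computed iterates and $r_t=y-\cA x^{(t)}$ their exact residuals. Each row and column of each term in \eqref{system} has $\cO(1)$ nonzero entries, of modulus at most one. So the residual is computed in $\cO(N)$ operations, with error at most $C_2\uu(\|y\|+\|x^{(t)}\|)$. The addition in \eqref{refine} has error at most $C_2\uu\|x^{(t+1)}\|$. Together with \eqref{contract}, this gives
\[
\|r_{t+1}\|\le\tfrac12\delta^{1/2}\|r_t\|+C_3\uu\big(\|y\|+\|x^{(t)}\|+\|x^{(t+1)}\|\big).
\]
Insert $\|y\|\le d\|x\|$ and $\|x^{(s)}\|\le\|x\|+\kappa\|r_s\|$ for $s=t,t+1$. As $C_3\kappa\uu\le\frac14\delta^{1/2}$ by \eqref{param}, we obtain
\[
\|r_{t+1}\|\le\delta^{1/2}\|r_t\|+C_4\uu\|x\|.
\]
After $t=4C_0$ steps, $\delta^{t/2}\le\uu$, and so $\|r_t\|\le C_5\uu\|x\|$. Hence $\widehat x=x^{(t)}$ satisfies $\|\widehat x-x\|\le C_5\kappa\uu\|x\|\le\frac12\|x\|$. In particular $\|x\|\le2\|\widehat x\|$, and \eqref{final} follows for $C\ge2C_5$.
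\end{proof}

The first inequality in \eqref{final} says that $\widehat x$ solves exactly a system whose matrix is within $C\uu$ of $\cA$. Given an upper bound for $\kappa$ and $0<\varepsilon<1$, take $P=\lceil c^{-1}\log_2(CN\kappa/\varepsilon)\rceil$. Each floating-point operation costs $\tO(P)$ bit operations. So relative error $\varepsilon$ is reached, with probability at least $1-\varepsilon$, in
\[
\tO\big(N\log(N\kappa/\varepsilon)\big)\quad\text{bit operations in all.}
\]

\begin{remark}
The constant $c$ given by the proof is small. Theorem \ref{thm:main} is a worst-case asymptotic result, and it does not guarantee accuracy in double precision for problems of practical size. Nothing is claimed when assumption (2) fails. The preprocessing phase uses integers longer than the working precision, and their cost is included in the bit count.
\end{remark}

\subsection{The algorithm for special systems}

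Theorem \ref{thm:main} applies to the following problems, after scaling and under assumption (2).
\begin{enumerate}[(1)]
\item \emph{Matrix equations.} The equation $A_1XB_1+A_2XB_2=Y$ has the matrix $B_1^\top\otimes A_1+B_2^\top\otimes A_2$. For coefficients of order $n$, bounded bandwidth and norm at most one, it is solved in $\cO(n^2\log n)$ floating-point operations with
\[
\|Y-A_1\widehat XB_1-A_2\widehat XB_2\|_F\le C\uu\|\widehat X\|_F .
\]
This is the type of residual bound known for the $\cO(n^3)$ Bartels--Stewart algorithm. Sylvester, Lyapunov and Stein equations are special cases.

\item \emph{Helmholtz and convection--diffusion equations.} Consider
\[
\sum_{j}\big(-\partial_j(p_j\partial_j)+q_j\partial_j+s_j\big),
\]
where the complex coefficients $p_j,q_j,s_j$ depend on the $j$th variable only. With Dirichlet conditions on a box, tensor product finite elements of fixed degree give a system \eqref{system}. The same is true of the Helmholtz equation with Cartesian perfectly matched layers, where $M_j$ is a complex weighted mass matrix. The wave number, the P\'eclet number and the mesh grading affect the cost only through $N$ and $\log\kappa$.

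\item \emph{Legendre--Galerkin systems.} Consider $-\Delta+\mathbf q\cdot\nabla+s$ on $(-1,1)^d$ with Dirichlet conditions and constants $\mathbf q\in\mathbb R^d$, $s\ge0$. Take $n$ functions of the basis of \cite{Shen94} in each direction, normalized so that the stiffness matrix is $I$. Then $M_j=M$ and $A_j=I+q_jK+(s/d)M$. Here $M$ is pentadiagonal, $K$ is tridiagonal and skew-symmetric, and both have norm at most one. The inverse inequality for polynomials gives $\lambda_{\min}(M)\ge c_1n^{-4}$. Divide each $A_j$ by $\theta=1+|\mathbf q|+s$. The Hermitian part of $\cA$ is then at least $\theta^{-1}\lambda_{\min}(M)^{d-1}I$, so $\kappa=\cO(\theta n^{4(d-1)})$. Thus $\cO(\log(n\theta/\varepsilon))$ digits and $\cO(n^d\log^{d-1}n)$ floating-point operations give relative error $\varepsilon$ with probability at least $1-\varepsilon$, however strong the convection is.
\end{enumerate}

\appendix
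\section{The proof of Lemma \ref{lem:pre}}

We use the following theorem of Pan \cite{Pan}, in the form stated in \cite[Theorem 2]{MSW}. Let $g$ be a polynomial of degree $m\ge2$ with leading coefficient $g_m$ and all zeros in the unit disc, and let $s\ge m\log_2m$ be an integer. From a relative approximation of $g$ to $\cO(s)$ bits, one can compute in $\tO(ms)$ bit operations numbers $\zeta_1,\ldots,\zeta_m$ with
\begin{align}\label{pan}
\Big\|g-g_m\prod_k(\,\cdot-\zeta_k)\Big\|_1\le2^{-s}\|g\|_1,
\end{align}
where $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

Fix $j<d$ and $i$. Write $S=S_j[J_i]$ and $T=T_j[J_i]$, and let $m$ be their order. We show that this pair is processed in $\tO(m^2P)$ bit operations. The lemma then follows from \eqref{tree} and $n_j^2\le n_jn_d\le N$.

\smallskip\noindent\emph{Step 1. Truncation.} Approximate the real and imaginary parts of the entries of $S$ and $T$ by multiples of $\uu^3$, with errors $\cO(\uu^3)$. This needs $\cO(P)$ random bits for each diagonal entry. Call the results $\widehat S$ and $\widehat T$. By (a), $\|\widehat T^{-1}\widehat S-T^{-1}S\|\preceq\uu^3$. By (c) and $V^{-1}=V^\top T$, we have $\|V\|\|V^{-1}\|\preceq1$. Apply Gershgorin's theorem to $V^{-1}\widehat T^{-1}\widehat SV$. Its discs are disjoint by (b). So the zeros of $f(z)=\det(\widehat S-z\widehat T)$ can be matched one to one with $\Lambda_{j,i}$, with errors $\preceq\uu^3$.

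\smallskip\noindent\emph{Step 2. The eigenpolynomial.} The matrix $H=\uu^{-3}(\widehat S-z\widehat T)$ has half-bandwidth $\beta$. Its entries are linear polynomials with Gaussian integer coefficients of $\cO(P)$ bits. Expand $\det H$ over the permutations $\pi$ with $|\pi(k)-k|\le\beta$, choosing $\pi(1),\pi(2),\ldots$ in turn. After $k$ choices, all columns up to $k-\beta$ are used and no column beyond $k+\beta$ is used. The set of used columns therefore has at most $4^\beta$ possible values. This set determines the admissible next choices and the number of inversions that each of them creates.

Hence $\det H$ is an entry of a product of $m$ matrices of order at most $4^\beta$, whose entries are zero or, up to sign, entries of $H$. A product of $k$ consecutive factors has degree at most $k$ and coefficients of $\cO(kP)$ bits. A balanced product tree with fast integer multiplication gives $f$ exactly in $\tO(m^2P)$ bit operations.

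\smallskip\noindent\emph{Step 3. The zeros.} The case $m=1$ is a single division. Otherwise put $g(\zeta)=f(4\delta^{-4}\zeta)$. Its zeros lie in the unit disc and are at least $\delta^{25}\ge2\uu^3$ apart. Apply \eqref{pan} with $s=m(3P+3)$. On the circle of radius $\uu^3$ about any zero, $|g|\ge|g_m|\uu^{3m}$. Since $\|g\|_1\le2^m|g_m|$, the difference in \eqref{pan} has modulus at most $2^{-s}4^m|g_m|<|g_m|\uu^{3m}$ on this circle. By Rouch\'e's theorem the circle encloses exactly one $\zeta_k$. After rescaling and rounding to $\cO(P)$ bits, we obtain for every $\lambda\in\Lambda_{j,i}$ a number $\widehat\lambda$ with $|\widehat\lambda-\lambda|\preceq\uu^3$. In particular $|\widehat\lambda-\lambda|\le\uu^2$. The cost is $\tO(m^2P)$.

\smallskip\noindent\emph{Step 4. The residues.} For each $\lambda$ put $z=\widehat\lambda-\uu$. Then $\uu/(\lambda-z)=1+\cO(\uu)$, and the other zeros are at distance at least $\delta^{20}/2$ from $z$. The expansion $(S-zT)^{-1}=\sum_\mu Z_\mu/(\mu-z)$ and (c) give
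\[
\|\uu(S-zT)^{-1}-Z_\lambda\|\preceq\uu,\qquad\|(S-zT)^{-1}\|\preceq\uu^{-1}.
\]
Compute the at most $\beta$ columns of $(\widehat S-z\widehat T)^{-1}$ that belong to the group $i$, using the banded QR method with unit roundoff $\uu^3$. By \eqref{qr}, the truncation and the rounding errors together amount to perturbations of size $\preceq\uu^3$. They change these columns by $\preceq\uu^{-2}\uu^3=\uu$. Multiplication by $\uu$ then gives the required blocks of $Z_\lambda$ with errors $\preceq\uu$. The cost is $\tO(mP)$ for each of the $m$ zeros.

All the computed numbers have modulus $\preceq1$. Rounding them to the working precision adds errors $\preceq\uu$, which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AM} M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, Comm. Math. Phys., 157 (1993), pp. 245--278.

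\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math., 23 (2023), pp. 1959--2047.

\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, Comm. Pure Appl. Math., 74 (2021), pp. 2114--2131.

\bibitem{BS} R. H. Bartels and G. W. Stewart, Solution of the matrix equation $AX+XB=C$, Comm. ACM, 15 (1972), pp. 820--826.

\bibitem{BGN} B. L. Buzbee, G. H. Golub and C. W. Nielson, On direct methods for solving Poisson's equations, SIAM J. Numer. Anal., 7 (1970), pp. 627--656.

\bibitem{Davies} E. B. Davies, Approximate diagonalization, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1051--1064.

\bibitem{DDH} J. Demmel, I. Dumitriu and O. Holtz, Fast linear algebra is stable, Numer. Math., 108 (2007), pp. 59--91.

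\bibitem{DHM} X. Diao, J. Hu and S. Ma, Theoretical analysis of the extended cyclic reduction algorithm, arXiv preprint, April 2022.

\bibitem{EKN} E. N. W. Epperly, D. Kressner and Y. Nakatsukasa, Randomized algorithms in numerical linear algebra for scientific computing, arXiv:2610.38157, 2026.

\bibitem{FT} D. Fortunato and A. Townsend, Fast Poisson solvers for spectral methods, IMA J. Numer. Anal., 40 (2020), pp. 1994--2018.

\bibitem{GLAM} J. D. Gardiner, A. J. Laub, J. J. Amato and C. B. Moler, Solution of the Sylvester matrix equation $AXB^T+CXD^T=E$, ACM Trans. Math. Software, 18 (1992), pp. 223--231.

\bibitem{HRT} E. Heikkola, T. Rossi and J. Toivanen, Fast direct solution of the Helmholtz equation with a perfectly matched layer or an absorbing boundary condition, Internat. J. Numer. Methods Engrg., 57 (2003), pp. 2007--2025.

\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, SIAM, Philadelphia, 2nd ed., 2002.

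\bibitem{Hockney} R. W. Hockney, A fast direct solution of Poisson's equation using Fourier analysis, J. ACM, 12 (1965), pp. 95--113.

\bibitem{Kuznetsov} Yu. A. Kuznetsov, Numerical methods in subspaces, in Vychislitel'nye Processy i Sistemy II, Nauka, Moscow, 1985, pp. 265--350.

\bibitem{MR} S. Massei and L. Robol, A nested divide-and-conquer method for tensor Sylvester equations with positive definite hierarchically semiseparable coefficients, arXiv:2301.06781, 2023.

\bibitem{MSW} K. Mehlhorn, M. Sagraloff and P. Wang, From approximate factorization to root isolation with application to cylindrical algebraic decomposition, J. Symbolic Comput., 66 (2015), pp. 34--69; arXiv:1301.4870.

\bibitem{Minami} N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, Comm. Math. Phys., 177 (1996), pp. 709--725.

\bibitem{OKSS} N. Okuma, K. Kawabata, K. Shiozaki and M. Sato, Topological origin of non-Hermitian skin effects, Phys. Rev. Lett., 124 (2020), 086801.

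\bibitem{Pan} V. Y. Pan, Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding, J. Symbolic Comput., 33 (2002), pp. 701--733.

\bibitem{RT1} T. Rossi and J. Toivanen, A nonstandard cyclic reduction method, its variants and stability, SIAM J. Matrix Anal. Appl., 20 (1999), pp. 628--645.

\bibitem{RT2} T. Rossi and J. Toivanen, A parallel fast direct solver for block tridiagonal systems with separable matrices of arbitrary dimension, SIAM J. Sci. Comput., 20 (1999), pp. 1778--1793.

\bibitem{SSZ} R. Shah, N. Srivastava and E. Zeng, Sparse pseudospectral shattering, arXiv:2411.19926, 2024.

\bibitem{Shen94} J. Shen, Efficient spectral-Galerkin method I. Direct solvers of second- and fourth-order equations using Legendre polynomials, SIAM J. Sci. Comput., 15 (1994), pp. 1489--1505.

\bibitem{Shen95} J. Shen, On fast direct Poisson solver, inf-sup constant and iterative Stokes solver by Legendre--Galerkin method, J. Comput. Phys., 116 (1995), pp. 184--188.

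\bibitem{Swarztrauber} P. N. Swarztrauber, A direct method for the discrete solution of separable elliptic equations, SIAM J. Numer. Anal., 11 (1974), pp. 1136--1150.

\bibitem{Sweet} R. A. Sweet, A parallel and vector variant of the cyclic reduction algorithm, SIAM J. Sci. Statist. Comput., 9 (1988), pp. 761--765.

\bibitem{Vanderbei} R. J. Vanderbei, Symmetric quasidefinite matrices, SIAM J. Optim., 5 (1995), pp. 100--113.

\bibitem{Vassilevski} P. S. Vassilevski, Fast algorithm for solving a linear algebraic problem with separable variables, C. R. Acad. Bulgare Sci., 37 (1984), pp. 305--308.

\bibitem{Wegner} F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B, 44 (1981), pp. 9--15.

\end{thebibliography}
\end{document}
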